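# A SHORT PROOF OF THE WEAK ORACLE PROPERTY IN SPARSE REGRESSION WITH QUADRATIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fan, Kong, Wang and Xiu (2018) proved a moderate deviation bound, and hence a weak oracle property, for $\ell_q$-regularized least squares in regression with quadratic measurements. This note gives a short, self-contained proof of their theorem. On the true support, the objective function has a global quadratic lower bound tangent at any point without zero coordinates. Using this bound at the true parameter and then at the minimizer gives the error bound and uniqueness together. The probabilistic part is a single tail estimate. The proof needs no partial orthogonality and no restriction on the ambient dimension, and it allows a larger constant in the exponent. It also covers the purely quadratic model.

*Key words and phrases:* Bridge estimator, moderate deviation, quadratic measurements, strict local minimizer, weak oracle property.

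## 1. Introduction and Motivation

When predictors outnumber observations, a sparse coefficient vector is commonly estimated by penalized least squares. An early proposal is the bridge, or $\ell_q$, penalty of Frank and Friedman (1993), whose asymptotic theory in linear models was developed by Knight and Fu (2000) and Huang, Horowitz and Ma (2008). For concave penalties, a standard target is the weak oracle property of Lv and Fan (2009): with high probability, some local minimizer vanishes off the true support and is close to the truth on it. The same question arises when the mean response is quadratic in the parameter.

**Example 1.** In real phase retrieval one observes noisy values of $(z_i^T\beta)^2$, and the signal $\beta$ can be recovered only up to sign (Eldar and Mendelson (2014)).

**Example 2.** A source at $\beta$ may be located from noisy squared distances $\|\beta-x_i\|_2^2$ to known sensors $x_i$. Here the mean has both a quadratic and a linear part.

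Fan, Kong, Wang and Xiu (2018), referred to below as FKWX, introduced a model containing both examples. Their main theorem is a moderate deviation bound for a strict local minimizer of the $\ell_q$-regularized criterion. Their approach approximates the Hessian through the Jacobian, and it assumes partial orthogonality between the active and inactive parts of the design as well as six constraints on the tuning parameter.

Later work treats other estimators under sub-Gaussian errors. Fan, Sun, Yan and Zhou (2022) study unpenalized least squares. Fan, Yang, Zhang and Wang (2026) study penalties with finite slope at the origin, again through partial orthogonality and a (generalized) Hessian. Neither result contains the theorem of FKWX, and I know of no other proof of it.

The proof given here rests on the inequality

$$|1+t|^q\ge 1+qt-t^2,\qquad t\in\mathbb R,\quad 0<q<1. \tag{1.1}$$

Together with an exact expansion of the loss, it gives a quadratic lower bound that is valid on the whole active subspace. Thus no separate consistency argument and no Hessian analysis are needed. The inactive coordinates need no probability estimate at all, because the penalty has infinite slope at zero.

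Section 2 fixes the model and notation. Section 3 states the results and checks that they contain those of FKWX. Section 4 treats the purely quadratic model, and Section 5 discusses the sources and scope of the argument. All proofs are in the Appendix.

## 2. The Quadratic Measurements Model

The observations are

$$y_i=\beta^{*T}Z_i\beta^*+x_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

with nonrandom vectors $x_i\in\mathbb R^p$ and nonrandom symmetric $p\times p$ matrices $Z_i$. The errors are independent copies of a fixed random variable with mean zero, variance $\sigma^2>0$ and $\mathbb E\exp(\delta_0|\varepsilon_1|)<\infty$ for some $\delta_0>0$. The dimension, the design and $\beta^*$ may depend on $n$. For fixed $q\in(0,1)$ and $\lambda_n>0$, the criterion is

$$L_n(\beta)=\ell_n(\beta)+\lambda_n\sum_{j=1}^p|\beta_j|^q,\qquad \ell_n(\beta)=\sum_{i=1}^n\big(y_i-\beta^TZ_i\beta-x_i^T\beta\big)^2. \tag{2.2}$$

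Let $\Gamma^*$ be the support of $\beta^*$ and $s=|\Gamma^*|\ge1$. Order the coordinates so that $\beta^*=(b^*,0)$ with $b^*\in\mathbb R^s$. As in FKWX, assume that $\underline c\le|b_j^*|\le\overline c$ for all $j$, where $\underline c$ and $\overline c$ are positive constants. The restricted criterion is

$$\tilde L_n(b)=L_n(b,0),\qquad b\in\mathbb R^s.$$

Write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Let $\kappa_{1n}$ and $\kappa_{2n}$ be the largest absolute entries of the $x_i$ and of the $Z_i$, respectively. Let $\tilde x_i$ and $\tilde Z_i$ be the subvector and principal submatrix indexed by $\Gamma^*$. For $u\in\mathbb R^s$, define the $n\times s$ matrix

$$A(u)=\big(\tilde Z_1u+\tilde x_1,\dots,\tilde Z_nu+\tilde x_n\big)^T.$$

## 3. Weak Oracle Property

### 3.1. Conditions

**Condition A** (Restricted Jacobian). There are constants $c_1,c_2>0$ such that, with $\rho=\big(2\overline c+3\sqrt{(\sigma^2+1)/c_1}\big)\sqrt s$, the following hold for all $v\in\mathbb R^s$.

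(a) $\|A(u)v\|^2\ge c_1n\|v\|^2$ for all $u\in\mathbb R^s$.

(b) $\|A(u)v\|^2\le c_2n\|v\|^2$ whenever $\|u\|\le\rho$.

This is Condition 1 of FKWX, imposed on $\Gamma^*$ alone rather than on every set of $s$ indices.

**Condition B** (Deviation Scale). The positive sequence $\{a_n\}$ satisfies

$$\frac{a_n^2}{s}\to\infty,\qquad \frac{a_n\big(1+\kappa_{1n}\sqrt s+\kappa_{2n}s^{3/2}\big)}{\sqrt n}\to0.$$

The first limit follows from their assumption (3.8), which is $a_n/\sqrt{s\log n}\to\infty$. The second is their (3.9) with the term $1$ added. That term changes nothing, since their standardization of the design gives $\max(\kappa_{1n},\kappa_{2n})\ge1$.

**Condition C** (Tuning Parameter). $\lambda_n\sqrt s/n\to0$.

This follows from the requirement $\lambda_ns^{(4-q)/\{2(1-q)\}}/n\to0$ in their Condition 4. Conditions B and C imply

$$r_n:=\frac{a_n}{\sqrt n}+\frac{2\underline c^{\,q-1}\lambda_n\sqrt s}{c_1n}\to0. \tag{3.1}$$

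### 3.2. Moderate deviation and consistency

**Theorem 1** (Moderate Deviation). *Assume model* (2.1) *and Conditions* A–C, *and fix any constant*

$$0<C_0<\frac{c_1^2}{2c_2\sigma^2}. \tag{3.2}$$

*For all sufficiently large $n$, there is an event $E_n$ with $\mathbb P(E_n)\ge1-\exp(-C_0a_n^2)$ on which*

(i) *$\tilde L_n$ has a unique global minimizer $\hat b$;*

(ii) *$\|\hat b-b^*\|\le r_n$, and $\hat b$ has the same signs as $b^*$;*

(iii) *$\hat\beta=(\hat b,0)$ is a strict local minimizer of $L_n$.*

In particular, the statements $\hat\beta_{\Gamma^{*c}}=0$, $\hat\beta_{\Gamma^*}\in\operatorname{argmin}\tilde L_n$ and $\|\hat\beta_{\Gamma^*}-\beta^*_{\Gamma^*}\|\le r_n$ hold simultaneously with probability at least $1-\exp(-C_0a_n^2)$. This is the conclusion of Theorem 1 of FKWX, with the same radius $r_n$. They assert it for some positive constant

$$C_0<\min\left\{\frac1{8\sigma^2},\ \frac1{2c_2\sigma^2},\ \frac{c_1^2}{8c_2\sigma^2}\right\},$$

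and every such constant satisfies (3.2). To have a strict local minimizer for every sample, one may set $\hat\beta=0$ outside $E_n$; see Lemma 3.

The choice $a_n=\sqrt s\log n$ gives the next result at once.

**Theorem 2** (Weak Oracle Property). *Assume model* (2.1), *Conditions* A *and* C, *and*

$$\big(\sqrt s+\kappa_{1n}s+\kappa_{2n}s^2\big)\log n=o(\sqrt n). \tag{3.3}$$

*Let $C_0$ satisfy* (3.2). *For all sufficiently large $n$, with probability at least $1-n^{-C_0s\log n}$, the criterion $L_n$ has a strict local minimizer $\hat\beta$ such that*

$$\hat\beta_{\Gamma^{*c}}=0,\qquad \|\hat\beta_{\Gamma^*}-\beta^*_{\Gamma^*}\|\le\frac{\sqrt s\log n}{\sqrt n}+\frac{2\underline c^{\,q-1}\lambda_n\sqrt s}{c_1n}.$$

This contains Theorem 2 of FKWX. Indeed, their Condition 4 includes

$$\lambda_n\ge\sigma\underline c^{\,1-q}\sqrt{n\log p},\qquad \lambda_n(\kappa_{1n}s+\kappa_{2n}s^2)\log n=o(n),$$

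where $p\ge2$ is understood. These relations and $\max(\kappa_{1n},\kappa_{2n})\ge1$ give (3.3).

**Remark 1.** The number $2$ in (3.2) cannot be reduced. Take $s=1$, $Z_i=0$, bounded $\tilde x_i$ with $\sum_i\tilde x_i^2=n$, normal errors, $\lambda_n=\sqrt n$ and $a_n=\log n$, so that $c_1=c_2=1$. If (ii) holds, stationarity gives $\sqrt n(\hat b-b^*)=\xi+O(1)$, where $\xi=n^{-1/2}\sum_i\tilde x_i\varepsilon_i\sim N(0,\sigma^2)$. Hence the conclusion fails when $|\xi|>a_n+K$, for a suitable constant $K$. This event has probability $\exp\{-(1+o(1))a_n^2/(2\sigma^2)\}$.

## 4. Purely Quadratic Model

When all $x_i$ vanish, as in Example 1, the criterion is even and Condition A(a) fails at $u=0$. FKWX handle this case with the set $S_1$ of vectors in $\mathbb R^s$ having at least $\lceil s/2\rceil$ coordinates of modulus at least $\underline c/2$.

**Condition A′.** Condition A holds with part (a) required only for $u\in S_1$.

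**Theorem 3.** *Suppose that $x_i=0$ for all $i$. Then Theorems* 1 *and* 2 *hold with Condition* A′ *in place of Condition* A, *except that in* (i) *the global minimizers of $\tilde L_n$ are exactly $\hat b$ and $-\hat b$.*

By the comparisons made in Section 3, this contains Theorems 3 and 4 of FKWX.

## 5. Discussion

The model, Conditions A and A′, and the radius $r_n$ are due to FKWX. Their proofs are in a supplementary file that I did not have at hand, so the comparison of methods in Section 1 is based on their main text.

Several ingredients of the Appendix are known.

- Identity (A.1) is the difference-of-squares factorization familiar from phase retrieval; see Eldar and Mendelson (2014).
- Offsetting the concavity of a penalty against the curvature of a loss is a central idea of Loh and Wainwright (2015). Their weak convexity assumption excludes $\ell_q$, and (1.1) takes its place here.
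- Lemma 2 is the standard combination of a net with Chernoff's bound (Vershynin (2018, Chapter 4)). As I recall, FKWX use a uniform bound of the same kind.
- The argument of Lemma 3 appears in the proof of Theorem 3.2 of Chen, Lu and Pong (2016); see also Bai, Hu, Wang and Yang (2024).

The simplification comes from using one global lower bound twice and from keeping the inactive coordinates out of the probability calculation.

Like the theorem of FKWX, Theorem 1 concerns a local minimizer of $L_n$ and does not specify the neighborhood on which it is minimal. A statement about global minimizers of $L_n$ would need assumptions on the inactive part of the design, since Conditions A–C allow an inactive predictor to duplicate an active one.

## Appendix: Technical Lemmas and Proofs

Let $R(b)=y-A(b)b$ be the residual vector. Then $R(b^*)=\varepsilon$ and $\tilde L_n(b)=\|R(b)\|^2+\lambda_n\sum_j|b_j|^q$. By the symmetry of the $\tilde Z_i$,

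$$R(b+h)=R(b)-A(2b+h)h. \tag{A.1}$$

For $w\in\mathbb R^n$, define a matrix and a seminorm by

$$H(w)=\sum_{i=1}^nw_i\tilde Z_i,\qquad N(w)=\max_{\|u\|\le\rho}\|A(u)^Tw\|.$$

We have $A(u)^Tw-A(u')^Tw=H(w)(u-u')$. Taking $u'=-u$ gives the first inequality below, and Condition A(b) gives the second:

$$\|H(w)\|\le N(w)/\rho,\qquad N(w)\le\sqrt{c_2n}\,\|w\|. \tag{A.2}$$

**Lemma 1.** *Let $b\in\mathbb R^s$ have no zero coordinate, and put*

$$\mu(b)=c_1n-\frac{2N(R(b))}{\rho}-\lambda_n\max_j|b_j|^{q-2}.$$

*If $\|A(2b+h)h\|^2\ge c_1n\|h\|^2$, as is true for every $h$ under Condition* A(a), *then*

$$\tilde L_n(b+h)\ge\tilde L_n(b)+\nabla\tilde L_n(b)^Th+\mu(b)\|h\|^2.$$

*Proof.* Write $R=R(b)$. By (A.1),

$$\|R(b+h)\|^2=\|R\|^2-2R^TA(2b)h-2h^TH(R)h+\|A(2b+h)h\|^2.$$

By (A.2) and the hypothesis, the last two terms sum to at least $\{c_1n-2N(R)/\rho\}\|h\|^2$.

Next, (1.1) follows from

$$|1+t|^q\ge(1+t)\{1-(1-q)t\}=1+qt-(1-q)t^2.$$

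For $t>-1$ this is Bernoulli's inequality $(1+t)^{q-1}\ge1+(q-1)t$, and for $t\le-1$ the product is nonpositive. Putting $t=h_j/b_j$ in (1.1) gives

$$|b_j+h_j|^q\ge|b_j|^q+q\,\frac{|b_j|^q}{b_j}\,h_j-|b_j|^{q-2}h_j^2.$$

Multiply by $\lambda_n$, sum over $j$, and add the bound for the loss. The linear terms add up to $\nabla\tilde L_n(b)^Th$, because

$$\nabla\tilde L_n(b)=-2A(2b)^TR(b)+q\lambda_n\big(|b_j|^q/b_j\big)_{j\le s}. \tag{A.3}$$

This proves the lemma. ∎

**Lemma 2.** *Assume Conditions* A(b) *and* B. *If $\tau>0$ and $0<C_0<\tau^2/(2c_2\sigma^2)$, then for all sufficiently large $n$,*

$$\mathbb P\big\{N(\varepsilon)>\tau a_n\sqrt n\big\}\le\exp(-C_0a_n^2).$$

*Proof.* Choose $\delta\in(0,1/2)$ so small that $\tau'=(1-2\delta)\tau$ satisfies $C_1:=\tau'^2/(2c_2\sigma^2)>C_0$. By comparing volumes, the unit ball $B$ of $\mathbb R^s$ contains a $\delta$-net $T$ of at most $(3/\delta)^s$ points. If $u,v\in B$ lie within $\delta$ of $u',v'\in T$, then (A.2) gives

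$$\varepsilon^TA(\rho u)v-\varepsilon^TA(\rho u')v'=\varepsilon^TA(\rho u)(v-v')+\rho(u-u')^TH(\varepsilon)v'\le2\delta N(\varepsilon).$$

Since $N(\varepsilon)=\max_{u,v\in B}\varepsilon^TA(\rho u)v$, it follows that

$$(1-2\delta)N(\varepsilon)\le\max_{u,v\in T}\varepsilon^TA(\rho u)v.$$

Fix $u,v\in T$, and put $z=A(\rho u)v$ and $t=\tau'a_n/(c_2\sigma^2\sqrt n)$. Condition A(b) gives $\|z\|^2\le c_2n$, and Condition B gives

$$t\max_i|z_i|\le t\big(\rho s\kappa_{2n}+\sqrt s\,\kappa_{1n}\big)\to0.$$

The exponential moment assumption implies $\log\mathbb Ee^{\theta\varepsilon_1}=(1+o(1))\sigma^2\theta^2/2$ as $\theta\to0$. By independence and Markov's inequality, uniformly in $u$ and $v$,

$$\mathbb P\big(\varepsilon^Tz>\tau'a_n\sqrt n\big)\le\exp\Big\{-t\tau'a_n\sqrt n+(1+o(1))\frac{\sigma^2t^2c_2n}{2}\Big\}=\exp\{-(C_1-o(1))a_n^2\}.$$

There are at most $(3/\delta)^{2s}=\exp\{o(a_n^2)\}$ pairs $(u,v)$, so a union bound completes the proof. ∎

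**Lemma 3.** *For any data, if $\hat b$ is a strict local minimizer of $\tilde L_n$, then $(\hat b,0)$ is a strict local minimizer of $L_n$. The origin is always a strict local minimizer of $L_n$.*

*Proof.* The polynomial $\ell_n$ is Lipschitz near $(\hat b,0)$. Hence there is a finite $K$, depending on the data, such that near this point

$$L_n(b,w)\ge\tilde L_n(b)+\sum_j\big(\lambda_n|w_j|^q-K|w_j|\big).$$

Since $q<1$, each summand is positive when $w_j$ is small and nonzero. Also $\tilde L_n(b)>\tilde L_n(\hat b)$ for $b\ne\hat b$ near $\hat b$. This proves the first claim. The same argument with all $p$ coordinates placed in $w$ proves the second. ∎

**Proof of Theorem 1.** By (3.2), we can choose $\tau\in(c_1/4,c_1)$ with $C_0<\tau^2/(2c_2\sigma^2)$. The event

$$E_n=\{N(\varepsilon)\le\tau a_n\sqrt n\}$$

has the required probability by Lemma 2. The rest of the proof is deterministic and takes place on $E_n$.

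Let $U=\{b:\|b-b^*\|\le2r_n\}$. Since $r_n\to0$, for large $n$ every $b\in U$ has the signs of $b^*$ and satisfies $\min_j|b_j|\ge\underline c/2$ and $\|b+b^*\|\le2\overline c\sqrt s+2r_n\le\rho$. For such $b$, (A.1), (A.2) and Condition A(b) give

$$N(R(b))\le N(\varepsilon)+\sqrt{c_2n}\,\|A(b+b^*)(b-b^*)\|\le(\tau+2c_2)nr_n.$$

As $\rho\ge2\overline c$ and $\lambda_n=o(n)$, we obtain, for all $n$ beyond a nonrandom threshold,

$$\mu(b)\ge\tau n\qquad\text{for all }b\in U. \tag{A.4}$$

Moreover, by (A.3), $\|2b^*\|\le\rho$ and $\tau>c_1/4$,

$$\|\nabla\tilde L_n(b^*)\|\le2\tau a_n\sqrt n+\underline c^{\,q-1}\lambda_n\sqrt s\le2\tau nr_n. \tag{A.5}$$

The function $\tilde L_n$ is continuous and tends to infinity with $\|b\|$, so it has a global minimizer $\hat b$. Put $D=\|\hat b-b^*\|$. Lemma 1 at $b^*$, with (A.4) and (A.5), gives

$$\tilde L_n(\hat b)-\tilde L_n(b^*)\ge\tau n(D^2-2r_nD). \tag{A.6}$$

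The left side is nonpositive, so $\hat b\in U$. In particular, $\hat b$ has the signs of $b^*$, and $\tilde L_n$ is differentiable at $\hat b$ with zero gradient. Lemma 1 at $\hat b$, with (A.4), now gives

$$\tilde L_n(b)-\tilde L_n(\hat b)\ge\tau n\|b-\hat b\|^2 \tag{A.7}$$

for every $b\in\mathbb R^s$. This proves (i), and (iii) follows by Lemma 3. Finally, take $b=b^*$ in (A.7) and add (A.6). The result is $0\ge2\tau nD(D-r_n)$, so $D\le r_n$, which completes (ii). ∎

**Proof of Theorem 2.** For $a_n=\sqrt s\log n$, Condition B reduces to (3.3), and $\exp(-C_0a_n^2)=n^{-C_0s\log n}$. Apply Theorem 1. ∎

**Proof of Theorem 3.** In the proof of Theorem 1, Condition A(a) was used only for (A.6), at $u=b^*+\hat b$, and for (A.7), at $u=b+\hat b$.

Let $\hat b$ be any global minimizer of $\tilde L_n$. For each $j$, one of the numbers $|b_j^*\pm\hat b_j|$ is at least $\underline c$. Hence one of the vectors $b^*\pm\hat b$ lies in $S_1$. Since $\tilde L_n$ is even, we may replace $\hat b$ by $-\hat b$ if necessary and assume $b^*+\hat b\in S_1$. Then (A.6) holds and $\hat b\in U$. Thus every global minimizer lies in $U$ or in $-U$.

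The sum of any two points of $U$ belongs to $S_1$, so (A.7) holds for all $b\in U$. Therefore $\hat b$ is the only minimizer in $U$, and $D\le r_n$ as before. In particular, $\hat b$ is interior to $U$ and is a strict local minimizer of $\tilde L_n$, so Lemma 3 applies. The choice $a_n=\sqrt s\log n$ again gives the weak oracle property. ∎

## References

Bai, L., Hu, Y., Wang, H. and Yang, X. (2024). Avoiding strict saddle points of nonconvex regularized problems. arXiv:2401.09274.

Chen, X., Lu, Z. and Pong, T. K. (2016). Penalty methods for a class of non-Lipschitz optimization problems. *SIAM J. Optim.* **26**, 1465-1492. arXiv:1409.2558.

Eldar, Y. C. and Mendelson, S. (2014). Phase retrieval: Stability and recovery guarantees. *Appl. Comput. Harmon. Anal.* **36**, 473-494.

Fan, J., Kong, L., Wang, L. and Xiu, N. (2018). Variable selection in sparse regression with quadratic measurements. *Statist. Sinica* **28**, 1157-1178.

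Fan, J., Sun, J., Yan, A. and Zhou, S. (2022). An oracle gradient regularized Newton method for quadratic measurements regression. arXiv:2202.09651.

Fan, J., Yang, J., Zhang, X. and Wang, L. (2026). Support recovery and $\ell_2$-error bound for sparse regression with quadratic measurements via weakly-convex-concave regularization. arXiv:2602.17466.

Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools (with discussion). *Technometrics* **35**, 109-148.

Huang, J., Horowitz, J. L. and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Statist.* **36**, 587-613.

Knight, K. and Fu, W. J. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356-1378.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**, 559-616.

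Lv, J. and Fan, Y. (2009). A unified approach to model selection and sparse recovery using regularized least squares. *Ann. Statist.* **37**, 3498-3528.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.
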